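# Four-point conditions and multiple objectives: a dichotomy for the symmetric TSP with a bottleneck objective

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the symmetric traveling salesperson problem with a fixed number of sum and bottleneck objectives and a given numbering of the nodes. Four nodes can be paired in three ways. A four-point condition is any and/or combination of statements that one pairing is at least as good as another in all objectives, imposed on every four nodes. We classify all such conditions when at least one objective is of bottleneck type. Either finding one nondominated point is strongly *NP*-hard, or all nondominated points can be found in pseudo-polynomial time, and in polynomial time if there is at most one sum objective. Three evaluations of the condition tell which case holds. We also prove that the bottleneck problem is *NP*-hard on the bottleneck Van der Veen and Demidenko matrices of Özpeynirci and Köksalan.

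**Keywords** Four-point condition · Polynomially solvable · Multiple objectives · TSP · Bottleneck TSP

## 1 Introduction

Consider the complete undirected graph on $N=\{1,\dots,n\}$, where $n\ge4$. A *tour* is a cycle through all nodes. The traveling salesperson problem (TSP) asks for a tour that minimizes the sum of its edge weights. The bottleneck TSP (BTSP) asks for a tour that minimizes its largest edge weight.

Many solvable cases of these *NP*-hard problems are defined by inequalities on four nodes. The Supnick, Kalmanson, Demidenko and Van der Veen matrices are examples, and Burkard et al. (1998) survey them. Deineko et al. (2014) classify such systems of inequalities for one sum objective. Burkard and Sandholzer (1991) give solvable cases of the BTSP. Burkard and Van der Veen (1991) treat both types of objective in a common algebraic setting.

Özpeynirci and Köksalan (2010) ask which solvable cases survive when there are several objectives. They give a pseudo-polynomial algorithm over pyramidal tours for sum objectives that share a tour improvement argument. They also show that pyramidal tours can fail for the bottleneck versions of the Van der Veen and Demidenko matrices, and do not pursue bottleneck objectives beyond that point.

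Let $d_1,\dots,d_p$ be symmetric matrices of nonnegative integers, where $p=p_1+p_2$ is fixed. For a collection $X$ of edges, let

$$d_q(X)=\sum_{e\in X}d_q[e]\quad (q\le p_1),\qquad d_q(X)=\max_{e\in X}d_q[e]\quad(q>p_1).$$

We write $X\preceq Y$ if $d_q(X)\le d_q(Y)$ for all $q$. The *nondominated points* of the $p_1$-Σ $p_2$-max TSP are the componentwise minimal vectors $(d_1(\varphi),\dots,d_p(\varphi))$ over all tours $\varphi$.

A quadruple $i<j<k<l$ has three pairings:

$$A=\{ij,kl\},\qquad B=\{ik,jl\},\qquad C=\{il,jk\}.$$

A *four-point condition* $\Phi$ is a formula built with "and" and "or" from the six comparisons $X\preceq Y$ between different pairings. An instance satisfies $\Phi$ if every quadruple does. We say that $\Phi$ *tolerates* a pairing if $\Phi$ is true when that pairing has value 0 and the other two have value 1.

In this paper, we show that the tolerated pairings determine the complexity whenever $p_2\ge1$.

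- If $\Phi$ does not tolerate $B$, all nondominated points can be found in pseudo-polynomial time, and in polynomial time when $p_1\le1$.
- If $\Phi$ tolerates neither $A$ nor $C$, all nondominated points can be found in polynomial time.
- In every other case, finding one nondominated point is strongly *NP*-hard.

We know of no earlier classification of this kind, even for one bottleneck objective and conditions without "or". The boundary differs from the one for sums. The condition $A\preceq C$ makes the TSP polynomially solvable (Van der Veen 1994), but leaves the BTSP *NP*-hard.

Section 2 contains the preliminaries. We study two families of tours in Sect. 3 and develop the algorithms in Sect. 4. In Sect. 5, we prove the hardness results and complete the classification. Section 6 concludes.

## 2 Four-point conditions

Place the nodes on a circle in their given order and draw the edges as chords. An *interval* is a set of nodes that are consecutive on the circle. In a quadruple, $B$ consists of the *diagonals*, while $A$ and $C$ are the *side pairs*. Two edges with four distinct ends *cross* if they are diagonals, and are *parallel* otherwise.

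The *drawn length* of a collection of edges is the total Euclidean length of its chords. The diagonals have strictly larger drawn length than either side pair.

We handle bottleneck objectives by the usual threshold method. A *cost matrix* is a symmetric matrix $c$ whose entries are vectors in $\mathbb Q^r$ or $\infty$. Costs are added over edges and compared componentwise, with $\infty$ absorbing and largest. A list of tours is *complete* for $c$ if, for every tour $\varphi$ of finite cost, it contains a tour $\rho$ with $c(\rho)\le c(\varphi)$.

A *threshold vector* $t$ selects an entry $t_q$ of each bottleneck matrix. There are at most $n^{2p_2}$ such vectors. Let $c_t[e]=\infty$ if $d_q[e]>t_q$ for some $q>p_1$. Otherwise let $c_t[e]=(d_1[e],\dots,d_{p_1}[e])$, or the scalar 0 if $p_1=0$.

We use two properties of cost matrices.

**(U)** In every quadruple, $c(A)\le c(B)$ or $c(C)\le c(B)$.

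**(W)** In every quadruple, for each side pair $X$ there is another pairing $Y$ with $c(Y)\le c(X)$.

**Lemma 1** *Consider an instance satisfying $\Phi$.*

*(i) If $\Phi$ does not tolerate $B$, every $c_t$ satisfies (U).*

*(ii) If $\Phi$ tolerates neither $A$ nor $C$, every $c_t$ satisfies (W).*

*(iii) A union of complete lists, one for each $c_t$, contains a tour for every nondominated point.*

*Proof* When $X$ has value 0 and the other pairings have value 1, all comparisons hold except the two of the form $Y\preceq X$. If these two both fail in some quadruple of the instance, then $\Phi$ tolerates $X$, because $\Phi$ has no negations. Hence, if $X$ is not tolerated, every quadruple has a pairing $Y\ne X$ with $Y\preceq X$. This implies $c_t(Y)\le c_t(X)$, which proves (i) and (ii).

For (iii), let $\varphi$ attain a nondominated point and let $t$ consist of its bottleneck values. The list for $c_t$ contains a tour $\rho\preceq\varphi$, which must attain the same point. □

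It therefore suffices to compute complete lists and discard the dominated points.

An *exchange* replaces two edges with four distinct ends by another pairing of those ends. It is *admissible* if the new pairing costs at most as much as the old one. We allow a doubled edge as a cycle on two nodes.

If the two edges lie on disjoint cycles, either exchange merges the cycles. Suppose instead that they are $a\to b$ and $a'\to b'$ on an oriented tour. Then $\{aa',bb'\}$ gives a tour. The other exchange *splits* the tour: each of the two paths left by the deletion is closed into a cycle.

**Lemma 2** *Let $H_1,H_2$ be connected graphs, each with at least one edge, whose node sets partition $N$.*

*(i) If no edge of $H_1$ crosses an edge of $H_2$, both node sets are intervals.*

*(ii) If every edge of $H_1$ crosses every edge of $H_2$, both graphs are bipartite. The four color classes are intervals, and they alternate between $H_1$ and $H_2$ around the circle.*

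*Proof* (i) Otherwise some four nodes alternate between $H_1$ and $H_2$. A path joining the two nodes of $H_1$ then meets, inside the disc, a path joining the two nodes of $H_2$.

(ii) The two sides of an edge $f$ of $H_2$ give a proper 2-coloring of $H_1$. By connectivity, the classes $X,X'$ do not depend on $f$. Let $x,\bar x$ be the first and last nodes of $X$ along its side of $f$. No node of $X'$ lies between them.

Suppose that a node $z$ of $H_2$ lies between them, and let $zz'$ be an edge of $H_2$. Since $x$ and $\bar x$ are on the same side of $zz'$, the node $z'$ also lies between them. Then $X'$ is on the same side of $zz'$ as $x$, a contradiction.

Thus $X$ is an interval, and so are the other classes by symmetry. They alternate because an edge of $H_1$ crosses an edge of $H_2$. □

## 3 Twisted tours and star tours

The proofs in this section use the tour improvement technique (Van der Veen 1994; Burkard et al. 1998). They never cancel a term from an inequality, so they remain valid for infinite costs.

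Write $[i,j]=\{i,\dots,j\}$. A single node is a *twisted path*. Joining an end of a twisted path on $[i,m]$ to an end of a twisted path on $[m+1,j]$ gives a twisted path on $[i,j]$. A *twisted tour* joins node $n$ to both ends of a twisted path on $[1,n-1]$. These paths correspond to the twisted sequences of Aurenhammer (1988), which Deineko and Woeginger (2000) study as a neighborhood for the TSP.

**Theorem 1** *If $c$ satisfies (U), the twisted tours form a complete list.*

*Proof* Given $\varphi$, choose a tour $\rho$ of minimum drawn length subject to $c(\rho)\le c(\varphi)$.

Two crossing edges of $\rho$ have an admissible exchange that reduces the drawn length. This exchange must split $\rho$. If the two resulting cycles crossed each other, a second such exchange would merge them into a tour, contrary to the choice of $\rho$. Lemma 2(i) therefore gives the following property:

(∗) Deleting two crossing edges of $\rho$ leaves two paths whose node sets are intervals.

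We show by induction that every subpath $P$ of $\rho$ with node set $[i,j]\subseteq[1,n-1]$ is twisted. Assume $i<j$. Let $u$ be an end of $P$, and let $e$ be the edge of $\rho$ at $u$ that is not in $P$. The other end of $e$ lies outside $[i,j]$. If $u\in\{i,j\}$, apply the induction hypothesis to $P-u$.

Otherwise, $P-u$ has an edge with one end smaller than $u$ and the other larger. Let $f$ be the last such edge when $P$ is followed from $u$. It crosses $e$. Deleting $f$ divides $P$ into a path $P'$ containing $u$ and a path $P''$.

By (∗), the nodes of $P'$ form an interval. By the choice of $f$, the nodes of $P''$ are all smaller than $u$ or all larger. Hence $P'$ and $P''$ cover adjacent intervals. Both are twisted by induction, and so is $P$. Taking $P=\rho-n$ completes the proof. □

We next define the *star tours*. If $n=2m+1$, there is one, and it joins each $i$ to $i+m$ modulo $n$. If $n=2m$, write the nodes in circular order, from any starting node, as $l_1,\dots,l_m,r_1,\dots,r_m$. The corresponding star tour has the edges

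$$l_1r_1,\qquad l_mr_m,\qquad l_sr_{s+1},\ \ l_{s+1}r_s\quad(1\le s<m).$$

A quadruple is *regular* if $c(B)\le c(A)$ and $c(B)\le c(C)$, and *irregular* otherwise. For finite scalar costs, the next theorem is the result of Kalmanson (1975) on longest tours, with signs reversed.

**Theorem 2** *If every quadruple is regular, the star tours form a complete list.*

*Proof* Given $\varphi$, choose a tour $\rho$ of maximum drawn length subject to $c(\rho)\le c(\varphi)$.

First suppose that $\rho$ has no parallel edges. For any edge $e$ of $\rho$, the other $n-2$ nodes form a path that alternates between the two sides of $e$. The numbers of nodes on these sides thus differ by at most one. For odd $n$, this makes $\rho$ the star tour. For even $n$, it leaves each node only one possible neighbor, which is impossible.

Now suppose that $\rho$ has two parallel edges. Exchanging them for the diagonals must split $\rho$. No edge of one resulting cycle is parallel to an edge of the other, since a second exchange would then give a tour of larger drawn length. Hence Lemma 2(ii) applies.

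Name the color classes $X_1,X_1'$ and $X_2,X_2'$ so that the two removed edges join $X_1$ to $X_2'$ and $X_2$ to $X_1'$. Every edge of $\rho$ then joins the interval $L=X_1\cup X_2$ to the interval $R=X_1'\cup X_2'$. Write these intervals in circular order as $l_1,\dots,l_m$ and $r_1,\dots,r_m$.

Orient $\rho$. It consists of a perfect matching directed from $L$ to $R$ and one directed from $R$ to $L$. No edge of the first is parallel to an edge of the second, because exchanging such edges for the diagonals gives a tour.

Consequently, if $l_ar_b$ belongs to one matching, the other matches $l_{a+1},\dots,l_m$ into $\{r_b,\dots,r_m\}$. This gives $b\le a+1$, and symmetrically $a\le b+1$.

For $s<m$, at least two edges of $\rho$ leave $\{l_1,\dots,l_s,r_1,\dots,r_s\}$. They can only be $l_sr_{s+1}$ and $l_{s+1}r_s$. The degrees then force the remaining edges to be $l_1r_1$ and $l_mr_m$. □

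## 4 The multiobjective TSP

The results of this section hold for all fixed $p_1,p_2\ge0$. The first combines Theorem 1 with a dynamic program of the kind given by Deineko and Woeginger (2000).

**Theorem 3** *If $\Phi$ does not tolerate $B$, all nondominated points of an instance satisfying $\Phi$ can be found in pseudo-polynomial time. The time is polynomial if $p_1\le1$.*

*Proof* Fix $c=c_t$. Let $F(i,j,u,v)=F(i,j,v,u)$ be the set of minimal finite costs of twisted paths on $[i,j]$ with ends $u$ and $v$. We have $F(i,i,i,i)=\{0\}$, and $F(i,j,u,u)=\emptyset$ for $i<j$. For $u<v$,

$$F(i,j,u,v)=\operatorname{Min}\bigcup_{u\le m<v}\ \bigcup_{i\le x\le m<y\le j}\Big(F(i,m,u,x)+c[x,y]+F(m+1,j,y,v)\Big),$$

where Min keeps the minimal finite vectors. We store one path for each vector. Joining node $n$ to the ends of the stored paths on $[1,n-1]$ gives a complete list, by Lemma 1(i) and Theorem 1.

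The recursion uses $O(n^7)$ additions of sets. Each set $F(i,j,u,v)$ has at most $(n\Delta+1)^{p_1}$ elements, where $\Delta$ is the largest distance. If $p_1\le1$, it has at most one. Lemma 1(iii) completes the proof. □

*Example 1* With two sum objectives, the output can be exponential. Start from $d_1[i,j]=d_2[i,j]=2^n|i-j|$. For $2\le v\le n-2$, add $2^v$ to $d_1[v,v+1]$ and subtract it from $d_2[v,v+1]$. Then $A\preceq B$ holds. Every pyramidal tour, that is, one that ascends from 1 to $n$ and then descends, minimizes $d_1+d_2$. These tours use every subset of the modified edges, so they give $2^{n-3}$ nondominated points.

Under (W), the star tours for the given order may not suffice. We show that an irregular quadruple forces a structure on the whole matrix. This structure lets us either solve the instance directly or improve the order.

Assume (W) for the rest of this section. In an irregular quadruple, the two side pairs have the same finite cost. Indeed, suppose that $c(B)\not\le c(A)$. Then $c(A)$ is finite and (W) gives $c(C)\le c(A)$. It follows that $c(B)\not\le c(C)$, so (W) also gives $c(A)\le c(C)$.

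A *shift* adds one vector to the costs of all edges at one node. It preserves comparisons between tours and between the pairings of a quadruple. We call a set $P$ *flat* if, after suitable shifts, all edges between $P$ and $N\setminus P$ cost 0.

With these shifts, let $e$ have both ends in $P$ and let $f$ have both ends outside $P$. The other two pairings of their ends cost 0. If $e$ and $f$ are parallel, (W) therefore gives

$$c[e]+c[f]\ge0.\tag{1}$$

A flat set $P$ is *reducible* if $|P|\le n/2$ and (1) holds for all such $e$ and $f$, parallel or not. In particular, a flat interval with at most $n/2$ nodes is reducible.

**Lemma 3** *Let $P$ be a reducible set containing at least two nodes of an irregular quadruple. In polynomial time, we can find a cost matrix $c'$ and a circular order for which (W) holds and fewer quadruples are irregular, such that every complete list for $c'$ is complete for $c$.*

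*Proof* In a tour, the edges outside $P$ outnumber the edges inside $P$ by $n-2|P|\ge0$. If a tour has an edge inside $P$, it thus has one outside. By (1), both exchanges of these edges are admissible, and one gives a tour. Repeating this removes all edges inside $P$. Let $c'$ be obtained by giving those edges cost $\infty$. The claim about complete lists follows.

For $x\in P$, count the irregular quadruples that meet $P$ only in $x$. Choose $x_0$ with the smallest count. Move the other nodes of $P$ next to $x_0$, so that $P$ becomes an interval. There are four kinds of quadruples.

- A quadruple with no node in $P$ is unchanged.
- A quadruple with one node in $P$ has, after the shifts, the order and costs of the corresponding old quadruple through $x_0$. The number of irregular quadruples of this kind does not increase.
- If two nodes are in $P$, one side pair costs $\infty$ and the other two pairings cost 0. The quadruple is regular.
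- If three or four nodes are in $P$, all pairings cost $\infty$. The quadruple is regular.

Thus (W) holds. At least one quadruple of the last two kinds was irregular before. □

**Lemma 4** *Suppose that every node has an edge of finite cost. Let $a,b,a',b'$ be an irregular quadruple in circular order. In polynomial time, we can partition $N$ into flat sets $S\supseteq\{a,a'\}$ and $T\supseteq\{b,b'\}$.*

*Proof* The side pairs have equal finite cost, so we can shift the four nodes to make all four sides cost 0. Some coordinate $\gamma$ of $c$ then satisfies $\gamma[a,a']+\gamma[b,b']>0$. Here $\gamma$ is $\infty$ wherever $c$ is. By shifting $a,a'$ by one vector and $b,b'$ by its negative, we make both terms positive and keep the sides at 0.

Call a quadruple a *frame* if its sides cost 0 and $\gamma$ is positive on both diagonals. We claim the following.

(F) Let $x,y,x',y'$ be a frame in circular order, and let $z$ be another node. If $c[z,x]=0$, $\gamma[z,y]\ge0$ and $\gamma[z,y']\ge0$, then $c[z,x']=0$.

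To see this, let $w\in\{y,y'\}$ be separated from $z$ by the chord $xx'$. In the quadruple $x,z,x',w$, the side pair $\{xz,x'w\}$ costs 0, while $\gamma[x,x']+\gamma[z,w]>0$. The quadruple is irregular, so its other side pair $\{zx',wx\}$ also costs 0. This proves (F).

Every node $z$ outside the frame $a,b,a',b'$ has a finite edge to the frame. Indeed, take a finite edge $zz'$. If $z'$ is not in the frame, then $zz'$ is parallel to one of the sides. By (W), another pairing of their ends is finite, and it joins $z$ to the frame.

For each such $z$, choose a frame node $w$ minimizing $\gamma[z,w]$, preferring $a$ or $a'$ in case of a tie. Shift $z$ so that $c[z,w]=0$.

- If $w\in\{a,a'\}$, put $z$ in $T$. Then $\gamma[z,b],\gamma[z,b']\ge0$, and (F) gives $c[z,a]=c[z,a']=0$.
- Otherwise, put $z$ in $S$. Then $\gamma[z,a],\gamma[z,a']>0$, and (F) gives $c[z,b]=c[z,b']=0$.

Put $a,a'$ in $S$ and $b,b'$ in $T$. It remains to consider $x\in S\setminus\{a,a'\}$ and $y\in T\setminus\{b,b'\}$. Let $w\in\{a,a'\}$ be separated from $x$ by $bb'$. Then $w,b,x,b'$ is a frame. Applying (F) to this frame and the node $y$ gives $c[y,x]=0$. □

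**Lemma 5** *Let $S,T$ be complementary flat sets, shifted so that all edges between them cost 0. If neither is reducible, there are four nonempty intervals $X,Y,X',Y'$ in circular order with $S=X\cup X'$ and $T=Y\cup Y'$. All edges between $X$ and $X'$ have the same finite cost, and so do all edges between $Y$ and $Y'$.*

*Proof* Some edges $e=xx'$ inside $S$ and $f=yy'$ inside $T$ violate (1). They are finite and they cross. Let $X\ni x$ and $X'\ni x'$ be the parts of $S$ on the two sides of $f$.

Take $z\in X\setminus\{x\}$. Name the ends of $f$ so that the circular order, in one of its two directions, is $x,z,y,x',y'$. The edges $xz$ and $f$ are parallel, so they satisfy (1). Hence

$$c[x,z]\not\le c[e].\tag{2}$$

In the quadruple $x,z,y,x'$, the side pairs cost $c[x,z]$ and $c[e]$, and the diagonals cost $c[z,x']$. By (W) and (2), $c[z,x']\le c[e]$. Together with (2), this gives $c[x,z]\not\le c[z,x']$.

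In the quadruple $x,z,x',y'$, the side pairs cost $c[x,z]$ and $c[z,x']$, and the diagonals cost $c[e]$. Now (W) gives $c[e]\le c[z,x']$. Therefore $c[z,x']=c[e]$.

The edges $zx'$ and $f$ again violate (1), so the same argument lets us replace $x'$ by any node of $X'$. Thus all edges between $X$ and $X'$ cost $c[e]$. Symmetrically, $e$ divides $T$ into sets $Y,Y'$, and all edges between them cost $c[f]$.

Every edge between $X$ and $X'$ now violates (1) with every edge between $Y$ and $Y'$, and so crosses it. Lemma 2(ii) completes the proof. □

The following algorithm computes a complete list.

**A1**

Step 1. If some node has no finite edge, return the empty list. If all quadruples are regular, return the star tours of the current order.

Step 2. Choose an irregular quadruple and find $S,T$ by Lemma 4.

Step 3. If $S$ or $T$ is reducible, apply Lemma 3 to it and go to Step 1.

Step 4. Find the four intervals of Lemma 5. If one has more than $n/2$ nodes, apply Lemma 3 to its complement and go to Step 1.

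Step 5. Consider the tours with no edge inside any of the four intervals. For each attainable $k$, return one such tour with exactly $k$ edges inside $S$.

**Theorem 4** *If $\Phi$ tolerates neither $A$ nor $C$, an instance satisfying $\Phi$ has at most $n^{2p_2+1}$ nondominated points, and they can be found in polynomial time.*

*Proof* By Lemma 1, it suffices to show that under (W), A1 returns a complete list of at most $n$ tours in polynomial time. Step 1 is correct by Theorem 2. In Step 3, each of $S$ and $T$ contains two nodes of the chosen quadruple.

Each of the four intervals in Step 4 is flat, because the cost of an edge leaving it is finite and depends only on the outer end. The chosen quadruple alternates between $S$ and $T$, so it has one node in each interval. The complement of an interval with more than $n/2$ nodes is therefore reducible and contains three nodes of the quadruple. Lemma 3 applies.

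In Step 5, all four intervals are reducible. The exchanges in the proof of Lemma 3 create only edges that leave the set being reduced. They can therefore remove the edges inside all four intervals without increasing the cost. With $e$ and $f$ as in the proof of Lemma 5, a resulting tour with $k$ edges inside $S$ has shifted cost

$$k\,c[e]+(k+|T|-|S|)\,c[f].$$

Hence one tour for each attainable $k<n$ suffices.

These tours are found by a dynamic program that starts from a fixed node. Its state records the number of visited nodes in each interval, the current interval, and the number of edges used inside $S$. There are $O(n^5)$ states.

Each return to Step 1 reduces the number of irregular quadruples, so there are $O(n^4)$ rounds. The shifts can be computed afresh from the original entries in each round, so the numbers remain of polynomial size. □

## 5 The bottleneck TSP

The *matrix of a graph* has entry 0 on the edges of the graph and 1 elsewhere. Its optimal bottleneck value is 0 if and only if the graph is Hamiltonian.

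Consider the graph on $\mathbb Z^2$ that joins $(x,y)$ to $(x+1,y)$, and also to $(x,y+1)$ when $x+y$ is even. Its finite induced subgraphs are the *hexagonal grid graphs*. They are bipartite and have no 4-cycle. Deciding whether such a graph is Hamiltonian is *NP*-complete (Arkin et al. 2009).

**Theorem 5** *If $\Phi$ tolerates $B$ and at least one of $A$ and $C$, the BTSP is NP-hard on 0–1 matrices satisfying $\Phi$.*

*Proof* Take the matrix of a hexagonal grid graph. In any quadruple, at most one pairing has value 0, since two would form a 4-cycle. If none has value 0, all comparisons hold and $\Phi$ is true. It thus suffices to number the nodes so that only tolerated pairings can have value 0.

If $B$ and $C$ are tolerated, list one color class before the other. If $i<j<k<l$ and $ij$ is an edge, then $j,k,l$ belong to the second class. Hence $kl$ is not an edge, and $A$ never has value 0.

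If $A$ and $B$ are tolerated, sort the nodes by the level $x+y$, and by $x$ within a level. This is the usual queue layout of a grid (Heath and Rosenberg 1992). Each edge goes up one level and increases $x$ by 0 or 1.

Suppose that $il$ and $jk$ are edges with $i<j<k<l$. Then $i,j$ share a level and so do $k,l$. This gives $x_l\le x_i+1\le x_j\le x_k$, contrary to $k<l$. Hence $C$ never has value 0. □

We can now state the classification.

**Theorem 6** *Fix a four-point condition $\Phi$, $p_1\ge0$ and $p_2\ge1$. Consider the symmetric $p_1$-Σ $p_2$-max TSP on instances that satisfy $\Phi$ in the given numbering.*

*(i) If $\Phi$ tolerates $B$ and at least one of $A$ and $C$, finding one nondominated point is strongly NP-hard.*

*(ii) Otherwise, all nondominated points, with a tour for each, can be found in pseudo-polynomial time. The time is polynomial if $p_1\le1$, or if $\Phi$ tolerates neither $A$ nor $C$.*

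*Proof* For (i), use the matrix of Theorem 5 for one bottleneck objective and set all other matrices to zero. The unique nondominated point is zero exactly when the graph is Hamiltonian. Part (ii) follows from Theorems 3 and 4. □

**Corollary 1** *A condition without "or" falls under Theorem 6(i) if and only if its comparisons all belong to $\{A\preceq C,\ B\preceq C\}$ or all belong to $\{B\preceq A,\ C\preceq A\}$.*

*Proof* Such a condition tolerates $X$ exactly when it contains no comparison $Y\preceq X$. □

The condition $A\preceq B$ falls under Theorem 6(ii). We finish by showing that three natural relaxations of it are hard.

The first imposes the inequality on fewer quadruples. The classes $\mathbf D_{\rm BDEMI}$ and $\mathbf D_{\rm BVDV}$ of Özpeynirci and Köksalan (2010) require $A\preceq B$ and $A\preceq C$, respectively, for one bottleneck objective and only when $k=j+1$. For a sum objective, these instances of $A\preceq B$ imply all the others by addition. Maxima do not allow this step.

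**Theorem 7** *The BTSP is NP-hard on 0–1 matrices in $\mathbf D_{\rm BVDV}$, and on 0–1 matrices in $\mathbf D_{\rm BDEMI}$.*

*Proof* The first claim follows from Theorem 5 applied to $A\preceq C$.

For the second, take a hexagonal grid graph, which we may assume has minimum degree at least two. A leftmost node $v$ has degree exactly two. Subdividing an edge $vw$ by a new node $z$ therefore does not change whether the graph is Hamiltonian. List the color class of $v$, ending with $v$. Then list $z$, and then the other class, starting with $w$.

For every $j$, either $j+1$ has no neighbor smaller than $j$, or $j$ has no neighbor larger than $j+1$. Thus $B$ has value 1 whenever $k=j+1$, and the matrix belongs to $\mathbf D_{\rm BDEMI}$. □

The second relaxation bounds a single side by the diagonals, instead of a side pair.

**Theorem 8** *Fix one of the sides $g\in\{ij,jk,kl,il\}$. The BTSP is NP-hard on 0–1 matrices with $d[g]\le\max\{d[i,k],d[j,l]\}$ for all $i<j<k<l$.*

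*Proof* Take a hexagonal grid graph, which we may assume has color classes of equal size. Adding edges inside one class creates no new Hamiltonian cycle, because the other class remains independent and contains half of the nodes. For $g=ij$, list one class first and make it a clique. The smaller end of every edge is then in the clique, so the condition holds. The case $g=kl$ is symmetric.

For the remaining cases, call $(x,y)$ even or odd according to $x+y$, and assume $y\ge1$. Arrange the rows in the order $\dots,5,3,1,2,4,6,\dots$. Within each row, let $x$ increase away from the *middle*, which is the gap between rows 1 and 2. Horizontal edges join consecutive nodes and cross nothing. Vertical edges pass over the middle.

Two vertical edges are nested if their lower ends lie in the same row or at least two rows apart. If their lower ends lie in consecutive rows, they can cross only when these lower ends are the inner nodes $j,k$. Lower ends are even and upper ends are odd. Hence, in every crossing pair $ik,jl$, the inner nodes are even and the outer nodes are odd.

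For $g=jk$, repeatedly choose a crossing pair for which $jk$ is missing and add this edge. An edge $uv$ with $j<u<k<v$ already crosses $ik$, with the same inner nodes $u,k$. The case of an edge crossing $jk$ from the left is symmetric. Thus the inner nodes of all crossing pairs remain even, and only edges between even nodes are added.

For $g=il$, add $il$ in the same way. An edge $uv$ with $i<u<l<v$ already crosses $ik$ if $u<k$, and crosses $jl$ otherwise. In both cases $v$ is an outer node, so it is odd. The other direction is symmetric. Thus the outer nodes of all crossing pairs remain odd, and only edges between odd nodes are added. □

*Remark 1* For graphs, the cases $g=jk$ and $g=il$ describe the max point-tolerance graphs (Catanzaro et al. 2017) and the terrain-like graphs (Froese and Renken 2021). The Hamiltonian cycle problem is therefore *NP*-complete on both classes.

The third relaxation lets different objectives satisfy different solvable conditions.

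**Theorem 9** *Deciding whether a tour meets given bounds on two bottleneck objectives is NP-complete, even if $d_1$ alone satisfies $A\preceq B$, and $d_2$ alone satisfies $B\preceq A$ and $B\preceq C$.*

*Proof* The Hamiltonian cycle problem is *NP*-complete on finite induced subgraphs of the square lattice (Itai et al. 1982). We may assume that the graph is connected and has coordinates in $[0,n-1]$. Number the nodes by increasing $z=2n(x+y)+x$. Two nodes are adjacent exactly when their $z$ values differ by $2n$ or $2n+1$.

Let $d_1[i,j]=|z_i-z_j|$ and $d_2[i,j]=4n^2-|z_i-z_j|$. Measured in $z$, each diagonal spans at least as much as some edge of $A$, and at least as much as $jk$. Also, each edge of $A$ spans at most as much as some diagonal. This gives the stated conditions. The bounds $2n+1$ on $d_1$ and $4n^2-2n$ on $d_2$ allow exactly the edges of the graph. □

## 6 Conclusions

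We classified the and/or four-point conditions for the symmetric TSP with a given numbering and a fixed number of objectives, at least one of bottleneck type. The solvable conditions fall into two families. In the first, twisted tours attain all nondominated points. In the second, each threshold problem reduces to star tours or to four groups of interchangeable nodes. All other conditions are strongly *NP*-hard, including the Van der Veen condition.

The two algorithms also work without a bottleneck objective, but the hardness proof does not. We therefore obtain no classification of and/or conditions for sum objectives alone. Other directions for further research are asymmetric matrices, and finding a suitable numbering for bottleneck matrices when none is given.
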